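# Subsidy Monotonicity Selects Equilibria: A Dictatorship Theorem for Safe (Pareto) Improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe (Pareto) improvements let a principal rank games using only assumptions about how play in one game relates to play in another. Oesterheld and Conitzer consider four such assumptions. Dominated actions can be removed, isomorphic games are played isomorphically, a pure equilibrium is played if one exists, and, in 2×2 Stag Hunts, play is monotone in the payoffs. We determine what follows when monotonicity is assumed for games of every size. We use a weak form: paying the agents to take the actions of the equilibrium they already play does not make them abandon it, provided the payments create no new equilibrium and change nobody's ranking of the remaining ones.

Call a game *tie-free* if it has a pure equilibrium, all its pure equilibria are strict, and no player is indifferent between two of them. We prove that for $n\ge2$ players the assumptions leave exactly $2n$ ways of playing tie-free games. Either one fixed player always gets her best pure equilibrium, or one fixed player always gets her worst. Safe improvement between tie-free games therefore reduces to $2n$ best-Nash and worst-Nash comparisons. For tie-free games in which each action belongs to exactly one pure equilibrium, we prove a player-by-player version that does not assume equilibrium play.

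## 1 Introduction

Suppose that Alice and Bob are about to play a game with several strict equilibria. You do not know which one they will choose. Still, you may be confident of a conditional claim: if they would play a given equilibrium, then they would also play it if you paid them a bonus for taking its actions. This claim does not seem to favor any equilibrium.

Claims of this form are called *outcome correspondences* (OCs). Oesterheld and Conitzer [10, 11] use them to show that one game is a *safe improvement* (SI) on another, meaning that it has a better outcome however the agents choose among equilibria. Their two basic assumptions concern dominated actions and isomorphisms. These relate two games only if their reduced forms are exactly isomorphic [12], a property that a small change in payoffs destroys. In [11] they add a monotonicity assumption, which can compare games with different incentives. They state it only for 2×2 Stag Hunts. Which safe improvements does monotonicity give us in general?

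For an example of what changes in larger games, consider Table 1.

| | X | Y | Z |
|---|---|---|---|
| **X** | **7, 9** | 3, 8 | 8, 2 |
| **Y** | 5, 3 | **8, 8** | 3, 5 |
| **Z** | 4, 5 | 7, 4 | **9, 7** |

*Table 1: A game with three strict equilibria. Alice chooses the row.*

Suppose the agents ignore dominated actions and resolve 2×2 games by risk dominance, choosing the equilibrium with the larger product of deviation losses.

- If they play (X, X), pay Bob 3 for playing X. His Z becomes dominated, and then so does Alice's. In the remaining game, (Y, Y) is risk dominant, by 10 to 8.
- If they play (Y, Y), pay Bob 2 for playing Y. Both X actions are eliminated, and (Z, Z) is risk dominant, by 6 to 5.
- If they play (Z, Z), pay Alice 2 for playing Z. Both Y actions are eliminated, and (X, X) is risk dominant, by 7 to 6.

Whichever equilibrium they play, some reward for playing it drives them away from it. We show that the same happens to nearly every theory of equilibrium selection.

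**Contributions:** In Section 3, we state a monotonicity assumption for games of any size. It concerns only constant subsidies for the actions being played. On Stag Hunts it follows from the assumptions of [11].

In Section 4, we solve the resulting infinite constraint structure. Together with the dominance, isomorphism and pure-Nash assumptions, monotonicity forces a dictator or an inverse dictator on all tie-free games, and each of these $2n$ possibilities is consistent (Theorem 1). In particular, the choice among equilibria cannot depend on the cost of miscoordination. An equilibrium that every player ranks as intermediate is never played.

The pure-Nash assumption is itself doubted in [11]. We therefore also treat the case without it, with monotonicity stated player by player as it is there. In tie-free coordination games, including Chicken and the Stag Hunt, each agent must then follow a dictator or inverse dictator of her own (Theorem 2). Both theorems yield exact descriptions of the implied OCs and SIs (Corollary 3).

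## 2 Preliminaries

**Normal-form games.** Fix $n\ge2$. A game $\Gamma$ consists of finite nonempty action sets $A_1,\dots,A_n$, drawn from some fixed infinite set, and utility functions $u_i\colon\prod_jA_j\to\mathbb R$. *Dominated* always means strictly dominated by a pure action. *Equilibrium* always means pure Nash equilibrium, and $E(\Gamma)$ is the set of equilibria. An *isomorphism* consists of bijections $\phi_i\colon A_i\to A_i'$ that preserve each player's utility up to a positive affine transformation. It does not permute the players.

We say that $\Gamma$ *reduces to* $\Gamma'$ if $\Gamma'$ is obtained by repeatedly deleting dominated actions. This changes neither the equilibria nor which of them are strict. Every game reduces to a unique game without dominated actions [1].

**Classes of games.** We use the following terms.

- A game is *tie-free* if $E(\Gamma)\neq\emptyset$, every equilibrium is strict, and each $u_i$ is injective on $E(\Gamma)$. Almost every game that has an equilibrium is tie-free.
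- A tie-free game is *separated* if no player takes the same action in two equilibria. For two players this is automatic.
- A *coordination game* is a tie-free game in which every action belongs to exactly one equilibrium.
- A *duel* is a coordination game with two equilibria, such as Chicken.

**Assignments and safe improvements.** Following [11], we regard each $n$-player game as a variable whose domain is its set of outcomes. An *assignment* $\Pi$ gives an outcome $\Pi(\Gamma)$ for every game, and $\Pi_i(\Gamma)$ is Player $i$'s action in it. The OC $\Gamma\sim_\Phi\Gamma'$ states that $(\Pi(\Gamma),\Pi(\Gamma'))\in\Phi$. A set of assumptions *implies* an OC if every assignment satisfying the assumptions satisfies the OC. Given preferences $\succeq$ over outcomes, $\Gamma'$ is an *SI* on $\Gamma$ if the assumptions imply $\Pi(\Gamma')\succeq\Pi(\Gamma)$. For the Pareto order, we speak of a *safe Pareto improvement* (SPI).

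## 3 Assumptions about outcome correspondence

**The existing assumptions.** We first restate the four assumptions of [11] in terms of $\Pi$.

**Assumption 1.** If $\Gamma$ reduces to $\Gamma'$, then $\Pi(\Gamma)=\Pi(\Gamma')$.

**Assumption 2.** If $\Gamma$ and $\Gamma'$ are isomorphic and have no dominated actions, then for each $i$ some isomorphism $\phi$ has $\Pi_i(\Gamma')=\phi_i(\Pi_i(\Gamma))$.

**Assumption 3.** If $E(\Gamma)\ne\emptyset$, then $\Pi(\Gamma)\in E(\Gamma)$.

**Assumption 4.** Let $\Gamma$ and $\Gamma'$ be Stag Hunts, that is, two-player 2×2 games with strict equilibria $h$ and $l$, where $h$ Pareto-dominates $l$. Suppose that each player's payoffs from $h_i$ are weakly higher in $\Gamma'$ than in $\Gamma$, and her payoffs from $l_i$ weakly lower. If $\Pi_i(\Gamma)=h_i$, then $\Pi_i(\Gamma')=h_i$.

**Monotonicity in games of any size.** To *subsidize* an equilibrium $e$ is to add, for each player $i$, a constant $s_i\ge0$ to her utility whenever she plays $e_i$. Of course, $e$ remains an equilibrium.

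**Definition 1.** Let $\Gamma$ be tie-free, and let $\Gamma'$ arise by subsidizing $e\in E(\Gamma)$. We call $\Gamma'$ a *reinforcement of $e$ in $\Gamma$* if $\Gamma'$ is tie-free, $E(\Gamma')\subseteq E(\Gamma)$, and every player ranks the members of $E(\Gamma')$ in the same order in both games.

**Assumption 5.** If $\Gamma'$ is a reinforcement of $e$ in $\Gamma$ and $\Pi(\Gamma)=e$, then $\Pi(\Gamma')=e$.

The conditions in Definition 1 weaken the assumption. They exempt subsidies that give the agents a new option or change what an equilibrium stands for, for instance by turning the worse of two equilibria into the better one.

When the agents may miscoordinate, we use a version that speaks about each agent separately, as Assumption 4 does.

**Assumption 6.** If $\Gamma$ is separated, $\Gamma'$ is a reinforcement of $e$ in $\Gamma$, and $\Pi_i(\Gamma)=e_i$, then $\Pi_i(\Gamma')=e_i$.

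If $\Gamma$ is a Stag Hunt, both new assumptions follow from Assumptions 1 and 4. When both equilibria survive, reinforcing $h$ is a case of Assumption 4, and reinforcing $l$ is a case of its contrapositive. When only $e$ survives, $\Gamma'$ reduces to the single outcome $e$. What we add is that the same reasoning applies to other games, including ones whose equilibria are not Pareto-ranked.

## 4 The satisfying assignments and their safe improvements

### 4.1 A dictatorship theorem

**Definition 2.** A *convention* is a pair $c=(d,\theta)$ consisting of a player $d$ and a sign $\theta\in\{+1,-1\}$. For a tie-free game $\Gamma$, let $c(\Gamma)$ be the equilibrium that maximizes $\theta u_d$.

Thus $d$ is a dictator if $\theta=+1$ and an inverse dictator if $\theta=-1$.

**Theorem 1.** *Let $n\ge2$. If $\Pi$ satisfies Assumptions 1, 2, 3 and 5, then there is a convention $c$ such that $\Pi(\Gamma)=c(\Gamma)$ for every tie-free game $\Gamma$. Conversely, every convention arises in this way from an assignment that satisfies Assumptions 1–6.*

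A priori, $\Pi$ may depend on the whole payoff table and need not be continuous or computable. The theorem shows that the choice among equilibria can depend only on one player's ordinal ranking of them.

### 4.2 Dropping the assumption of equilibrium play

**Theorem 2.** *Let $n\ge2$. If $\Pi$ satisfies Assumptions 1, 2 and 6, then there are conventions $c^1,\dots,c^n$ such that $\Pi_i(\Gamma)=c^i(\Gamma)_i$ for every player $i$ and every coordination game $\Gamma$. Conversely, every tuple of conventions arises in this way from an assignment that satisfies Assumptions 1, 2, 4 and 6.*

For example, an agent who dares in one game of Chicken must dare in all of them, whatever a crash costs.

Both theorems follow from a single result about selection rules, which we prove in Appendix A in three steps. A cycle of $n$ equilibria singles out a player $d$. A game with three equilibria then shows that $d$'s ranking decides all duels of a special form. Finally, we pass to an arbitrary tie-free game by giving each player one extra action. The difficulty throughout is that we cannot discard an unwanted equilibrium at will. We have to remove its actions by a subsidy, and the subsidy also changes the game that remains.

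### 4.3 Inferring safe improvements

**Corollary 3.**

1. *Let $\Gamma,\Gamma'$ be tie-free. Assumptions 1, 2, 3 and 5 imply $\Gamma\sim_\Phi\Gamma'$ if and only if $(c(\Gamma),c(\Gamma'))\in\Phi$ for all $2n$ conventions $c$. In particular, $\Gamma'$ is an SI on $\Gamma$ if and only if $c(\Gamma')\succeq c(\Gamma)$ for all $c$.*
2. *Let $\Gamma,\Gamma'$ be coordination games. Assumptions 1, 2 and 6 imply $\Gamma\sim_\Phi\Gamma'$ if and only if $\big((c^i(\Gamma)_i)_i,(c^i(\Gamma')_i)_i\big)\in\Phi$ for all conventions $c^1,\dots,c^n$.*

*Both statements remain true if Assumption 4 is added.*

The assumptions constrain uncountably many games. Yet in part 1, an SI claim is decided by listing the equilibria of the two given games and making $2n$ comparisons. Oesterheld and Conitzer [11] present SIs as a complement to best-Nash and worst-Nash comparisons. Under the assumptions of part 1, SIs are exactly these comparisons, with "best" and "worst" judged by each player in turn.

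For a principal who accepts the assumptions, Corollary 3 supplies many SPIs between games that are not isomorphic. One can also read it as an argument against the assumptions. By part 2, raising any payoffs in Chicken gives an SPI as long as the game remains a game of Chicken. This includes making a crash almost harmless. A principal who fears that this would cause more crashes has to give up dominance, isomorphism or monotonicity.

### 4.4 The role of the assumptions

The following examples show how Theorem 1 fails under weaker hypotheses.

- Without Assumption 1, the dictator could depend on the number of actions in the game.
- If Assumption 2 covered only relabelings and additive shifts, the agents could choose the equilibrium with the largest sum of utilities, breaking ties in Player 1's favor.
- If $n=2$ and the assumptions were imposed only on games with at most two actions per player, the agents could follow risk dominance, with the same tie-breaking.

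The last example stops working at three actions. For $m\ge2$, our proof for games with at most $m$ actions per player invokes the assumptions only on games with at most $\max(m+1,n)$ actions per player.

Our results classify play only in tie-free games, and Theorem 2 only in coordination games. They also use the qualitative reading of OCs from [10, 11]. Random play is covered if its realizations satisfy the assumptions, in which case the conventions are drawn once for all games. We do not address the weaker requirement that a subsidy not lower the *probability* of an equilibrium.

## 5 Related work

**Prior work on safe Pareto improvements.** SPIs and versions of Assumptions 1 and 2 were introduced in [10]. The view of OCs as a constraint structure and Assumptions 3 and 4 come from [11], which is our starting point. That paper studies the complexity of inference and the completeness of local inference rules. We instead describe the satisfying assignments directly, and our proofs do not use its results. Sauerberg and Oesterheld characterize the SPIs implied by dominance and isomorphism alone [12, Lemma 3.1]. They later obtain more SPIs by giving the players further commitment abilities [13].

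**Equilibrium selection.** The closest earlier result is that of Harsanyi and Selten [7]. For 2×2 games with two strict equilibria, they characterize risk dominance by isomorphism invariance (including the renaming of players), best-reply invariance and payoff monotonicity. The idea that strengthening a selected equilibrium should keep it selected is theirs. They also discuss a three-player example that speaks against imposing their monotonicity in general. We assume neither best-reply invariance nor symmetry between players, and we find all rules on tie-free games of every size. Our conclusion excludes any theory that agrees with risk dominance on 2×2 games, as global games do [5].

Other negative results characterize the entire set of Nash equilibria, so that every proper refinement violates some axiom. They use consistency across player sets [9], strategic equivalence [3], convex combinations of games [4], or independence of irrelevant strategies [6]. Our assumptions can be satisfied by selecting a single equilibrium, and we determine how.

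**Social choice.** Theorem 1 resembles Arrow's theorem [2], Sen's version of it for cardinal utilities that are not interpersonally comparable [14], and the Muller–Satterthwaite theorem [8]. Inverse dictators appear in Wilson's version without the Pareto principle [15]. Lemma 5 below adapts the familiar use of a Condorcet cycle to find a veto player. Those theorems assume independence or monotonicity under broad classes of preference changes. Here a rule may use all the off-equilibrium payoffs, and an equilibrium can be dropped only if a subsidy actually destroys it. That these payoffs are irrelevant to the choice is part of our conclusion.

## Appendix A. Monotone selection rules

A *monotone selection rule* is a partial function $\sigma$ on tie-free games, with $\sigma(\Gamma)\in E(\Gamma)$, that is defined on all coordination games and has the following two properties.

- **(S1)** If $\phi$ is an isomorphism from a duel $\Gamma$ to a duel $\Gamma'$, then $\sigma(\Gamma')=\phi(\sigma(\Gamma))$.
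- **(S2)** If $\sigma(\Gamma)=e$ and a reinforcement of $e$ in $\Gamma$ reduces to $\Gamma'$, then $\sigma(\Gamma')$ is defined and equals $e$.

Reduction preserves equilibria, their strictness and their payoffs. So to apply (S2), it suffices to check that the subsidized game reduces to a tie-free game whose equilibria are equilibria of $\Gamma$ and are ranked as in $\Gamma$.

**Proposition 4.** *For every monotone selection rule $\sigma$ there is a convention $c$ that agrees with $\sigma$ on all coordination games. If $\sigma$ is defined on all tie-free games, then $c$ agrees with it on all of them.*

We fix $\sigma$ and prove the proposition through Lemmas 5–7.

### A.1 Ring games

Number the players modulo $n$. In a *ring game*, all players have the same action set and
$$u_i(x)=v_i(x_{i+1})-L_i(x_i,x_{i+1}).$$
Here each $v_i$ is injective, $L_i(y,y)=0$, and $L_i(x,y)>0$ for $x\ne y$. Thus Player $i$ wants to match Player $i+1$, and $L_i(x,y)$ is her *loss* from playing $x$ against $y$. A ring game is a coordination game whose equilibria are the constant profiles. We name these by their actions.

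For an ordered pair $(w,\ell)$ of distinct actions, Player $i$'s *triple* is
$$(\Delta_i,\rho_i,\kappa_i)=\big(v_i(w)-v_i(\ell),\ L_i(\ell,w),\ L_i(w,\ell)\big).$$
A subsidy $s$ for her action $w$ adds $(s,s,-s)$ to this triple. A subsidy $s$ for $\ell$ adds $(-s,-s,s)$.

A list of $n$ triples with $\Delta_i\ne0$ and $\rho_i,\kappa_i>0$ determines a ring duel on $\{w,\ell\}$, up to additive constants. We say that the list *wins* if $\sigma$ selects $w$. Property (S1) has two consequences:

- Multiplying any one triple by a positive number does not affect whether a list wins.
- Exactly one of a list and its *reverse* wins, where the reverse of a triple $(\Delta,\rho,\kappa)$ is $(-\Delta,\kappa,\rho)$.

Call a triple *steep* if $|\Delta|>2^n\max(\rho,\kappa)$.

### A.2 Finding the dictator

**Lemma 5.** *There is a player $d$ such that any choice of steep triples for the other players can be completed to a winning list by some triple for $d$.*

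*Proof.* Suppose not. Then for each $j\in\{1,\dots,n\}$ there are steep triples $\tau_i^j$, $i\ne j$, that no triple for Player $j$ completes to a winning list.

If $n=2$, give Player 1 the triple $\tau_1^2$ and Player 2 the reverse of $\tau_2^1$. Neither this list nor its reverse wins, a contradiction.

Let $n\ge3$. Rescale each $\tau_i^j$ so that its first entry has absolute value $2^j$. Its other two entries are then less than $1$. We build a ring game with actions $1,\dots,n$, also numbered modulo $n$.

For each $j\ne i$, prescribe $\tau_i^j$ as Player $i$'s triple for $(j,j+1)$. These $n-1$ pairs form a path through all the actions, so they determine $v_i$ up to a constant. The values of $v_i$ at two distinct actions differ by a nonempty signed sum of distinct numbers $2^j$, and hence by at least $2$ in absolute value. Choose $\eta>0$ smaller than every prescribed loss. Put $L_i(i,i+1)=3/2+\eta$, and set all remaining off-diagonal losses to $1$.

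Let $j$ be the equilibrium that $\sigma$ selects. Subsidize Player $j$'s action $j$ by $3/2$. Its advantage over an action $x\notin\{j,j+1\}$ against $y$ is now
$$3/2-L_j(j,y)+L_j(x,y).$$
If $y\ne j+1$, this is at least $1/2$. If $y=j+1$, it equals $L_j(x,j+1)-\eta>0$. So we can delete all of Player $j$'s actions other than $j$ and $j+1$.

Now let $i\ne j$, suppose that Player $i+1$ has only the actions $j$ and $j+1$ left, and let $x\notin\{j,j+1\}$. The loss $L_i(x,j)$ was prescribed only if $x=j-1$ and $i\ne j-1$. The loss $L_i(x,j+1)$ was prescribed only if $x=j+2$ and $i\ne j+1$. Both together would require $n=3$ and $i\notin\{j-1,j,j+1\}$, which is impossible. So one of these two losses is at least $1$.

- If $L_i(x,j)\ge1$, then $j+1$ dominates $x$, because $L_i(j+1,j)<1$.
- If $L_i(x,j+1)\ge1$, then $j$ dominates $x$, because $L_i(j,j+1)<1$.

Applying this to $i=j-1,j-2,\dots$ reduces the game to a ring duel on $\{j,j+1\}$. No ranking has changed, since $3/2<2$. By (S2), $\sigma$ selects $j$ in this duel. But every player $i\ne j$ has the triple $\tau_i^j$ there, a contradiction. ∎

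From now on, $d$ is a player as in Lemma 5.

### A.3 The dictator decides all ring duels

**Lemma 6.** *There is a sign $\theta$ such that $\sigma$ agrees with the convention $(d,\theta)$ on all ring duels.*

*Proof.* Let $H=2^{n+2}$. For $r\ne0$, let $F(r)$ be the list in which Player $d$ has the triple $(r,1,1)$ and everyone else has $(\operatorname{sgn}(r)H,1,1)$. Let $W$ be the set of $r$ for which $F(r)$ wins. Since $F(-r)$ is the reverse of $F(r)$, exactly one of $r$ and $-r$ lies in $W$. Let
$$W^*=\{q\ne0 \mid (q-\gamma,q)\cap W\ne\emptyset\text{ for all }\gamma>0\}.$$

**Claim.** *If $q\in W^*$, then every list with $\Delta_d/\kappa_d=q$ wins.*

Take such a list. Rescale it so that Player $d$'s triple is $(q,\rho,1)$ and $|\Delta_i|,\rho_i,\kappa_i<1$ for all $i\ne d$. Let $t=\operatorname{sgn}(q)$. Choose $r\in W$ with $0<q-r<\min(\rho,|q|)$. Then $r$ also has sign $t$.

For $i\ne d$, the triple
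$$\tau_i'=(\Delta_i-3-2tH,\ \rho_i/2,\ 5)$$
is steep, since $2H-4>5\cdot2^n$. By Lemma 5, some triple $\tau_d'=(\Delta',\rho',\kappa')$ completes these to a winning list $\tau'$. We may scale $\tau_d'$ down as far as we like.

For $\lambda>1$, put $\varepsilon=q-\lambda r-\Delta'$. As $\lambda\to1$ and $\tau'_d$ is scaled toward zero, $\varepsilon$ tends to $q-r$. We can therefore arrange that
$$\max(\lambda-1,\kappa')<\varepsilon<\min(\rho,|q|)\qquad\text{and}\qquad\kappa'<1 .$$

Consider the following ring game on the actions $e,z,b$. Vectors and matrices list the actions in this order. Rows are the player's own action, and $i\ne d$.

$$v_d=(0,\ \lambda r,\ q-\varepsilon),\qquad L_d=\begin{pmatrix}0&\lambda&\rho-\varepsilon\\ \lambda&0&\rho'\\ 1+\varepsilon&\kappa'&0\end{pmatrix},$$

$$v_i=(0,\ 2tH+1,\ \Delta_i),\qquad L_i=\begin{pmatrix}0&3&\rho_i\\ 1&0&2+\rho_i/2\\ \kappa_i&3&0\end{pmatrix}.$$

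All off-diagonal losses are positive. All the value vectors have distinct entries; for Player $d$, note that $v_d(b)-v_d(z)=\Delta'\ne0$. To check dominance after a subsidy, we subtract the subsidy from the corresponding row. A row then dominates another if it is smaller in every remaining column.

*Suppose $\sigma$ selects $e$.* Subsidize $e$ by $1$ for each $i\ne d$. Her row $e$ becomes $(-1,2,\rho_i-1)$ and dominates her row $b$. Once these players have lost $b$, Player $d$'s action $z$ dominates $b$, since $\lambda<1+\varepsilon$. In the remaining duel, the triples for $(z,e)$ are $(\lambda r,\lambda,\lambda)$ for $d$ and $(2tH,2,2)$ for the others. No ranking has changed, so (S2) selects $e$. But this list is a rescaling of $F(r)$, which wins, so $z$ is selected. This is a contradiction.

*Suppose $\sigma$ selects $z$.* Subsidize $z$ by $2$ for each $i\ne d$. Her row $z$ becomes $(-1,-2,\rho_i/2)$ and dominates her row $e$. Once these players have lost $e$, Player $d$'s action $b$ dominates $e$, since $\kappa'<\lambda$. In the remaining duel, the list for $(b,z)$ is $\tau'$. No ranking has changed, so (S2) selects $z$. This contradicts the fact that $\tau'$ wins.

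*Hence $\sigma$ selects $b$.* Subsidize $b$ by $\varepsilon$ for Player $d$. Her row $b$ becomes $(1,\kappa'-\varepsilon,-\varepsilon)$ and dominates her row $z$. For $i\ne d$, row $e$ dominates row $z$ once Player $i+1$ has lost $z$. So we can delete $z$ for Players $d-1,d-2,\dots$ in turn. In the remaining duel, the list for $(b,e)$ is the one we started with. No ranking has changed, since $\varepsilon<|q|$. By (S2), the list wins. This proves the claim.

The set $W^*$ cannot contain both a positive $q$ and a negative $q'$. Otherwise, take any list in which Player $d$ has the triple $(1,1/|q'|,1/q)$. By the claim, this list and its reverse would both win.

On the other hand, suppose that $q\ne0$ is not in $W^*$. Then some open interval of numbers with the sign of $q$ is disjoint from $W$. Its negative is contained in $W$, and hence in $W^*$. So $W^*$ contains numbers of the sign opposite to $q$.

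It follows that $W^*$ is nonempty, that its elements have a common sign $\theta$, and that it contains every number of sign $\theta$. By the claim, every list with $\theta\Delta_d>0$ wins. ∎

### A.4 From ring duels to all games

Let $c=(d,\theta)$.

**Lemma 7.** *Let $\Gamma$ be tie-free. If $\Gamma$ is a coordination game, or if $\sigma$ is defined on all tie-free games, then $\sigma(\Gamma)=c(\Gamma)$.*

*Proof.* Let $b=c(\Gamma)$. We add a new equilibrium $z$ that $\theta u_d$ ranks just below $b$. We arrange that every other equilibrium of $\Gamma$ can be reinforced into a duel against $z$, that $z$ can be reinforced into a duel against $b$, and that reinforcing $b$ gives back $\Gamma$.

**Construction.** Choose $B>0$ larger than the absolute value of every payoff of $\Gamma$. Choose $\delta>0$ such that $10\delta$ is smaller than $B$ and than every positive difference between two payoffs of the same player. Let $\Gamma^-$ be $\Gamma$ with Player $d$'s utility lowered by $4\delta$ whenever she plays $b_d$, and write $u_d^-$ for her new utility. All strict payoff comparisons persist. So $\Gamma^-$ is tie-free and has the same equilibria as $\Gamma$, ranked in the same way. Put $\omega=u_d(b)-5\theta\delta$.

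Form $\Gamma^+$ by giving every player a new action $z$. Call the other actions *old*. Player $i$ faces three kinds of opponent profiles $x_{-i}$:

- **(N)** Player $i+1$ plays $z$.
- **(O)** No opponent plays $z$.
- **(M)** Some opponent plays $z$, but Player $i+1$ does not. This case does not occur if $n=2$.

For case (M), we associate an equilibrium $f\in E(\Gamma)$ with each old action $x_{i+1}$. If $x_{i+1}=b_{i+1}$, or if no equilibrium uses $x_{i+1}$, let $f=b$. Otherwise, fix any equilibrium $f$ with $f_{i+1}=x_{i+1}$.

The payoffs of a player $i\ne d$ are as follows.

- In (N), $z$ pays $3B$ and every old action pays $0$.
- In (O), old actions pay as in $\Gamma$. The action $z$ pays $u_i(b)-\delta-4B$ against $b_{-i}$, and $-2B$ against every other profile.
- In (M), every action pays what it pays against $f_{-i}$.

The payoffs of Player $d$ are as follows.

- In (N), $z$ pays $\omega$, $b_d$ pays $\omega-3\delta$, and the other old actions pay $\omega-4\delta$.
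- In (O), old actions pay as in $\Gamma^-$, and $z$ pays $-2B$.
- In (M), $f_d$ pays $u_d^-(f)$, the other old actions pay $u_d^-(f)-\delta$, and $z$ pays $-2B$.

For every player, $z$ is the unique best reply in (N) and is strictly worse than every old action in (O) and (M). So in an equilibrium either everyone plays $z$ or no one does. The equilibria of $\Gamma^+$ are thus those of $\Gamma$ together with the profile $z$, and they are all strict. Each player $i\ne d$ ranks $z$ first. The function $\theta u_d$ ranks $b$ first and $z$ second. Hence $\Gamma^+$ is tie-free, and it is a coordination game if $\Gamma$ is one. Under either hypothesis of the lemma, $\sigma(\Gamma^+)$ is defined.

**(i) Reinforcing $e\in E(\Gamma)\setminus\{b\}$.** Subsidize $e$ by $2B$ for each $i\ne d$ and by $2\delta$ for $d$. For $i\ne d$, the action $e_i$ now dominates all her other old actions, and we delete them. The only profile of kind (O) left for Player $d$ is $e_{-d}$, to which $e_d$ is the strict best reply. In (N) and (M), the payoffs of her old actions differed by at most $\delta$ before the subsidy. So $e_d$ dominates her other old actions, and we delete those too.

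Each player $i$ is left with $e_i$ and $z$. She strictly prefers $z$ if Player $i+1$ plays $z$, and strictly prefers $e_i$ otherwise. So the equilibria are $e$ and $z$. The players $i\neq d$ still prefer $z$, as $u_i(e)+2B<3B$. The function $\theta u_d$ also still ranks $z$ higher, because $\theta(\omega-u_d(e))>5\delta$ and Player $d$'s payoff at $e$ is within $4\delta$ of $u_d(e)$.

We have thus found a reinforcement of $e$ that reduces to a duel $D_e$ with $c(D_e)=z$. If $\Gamma$ is a coordination game, then $f=e$ in all remaining profiles of kind (M). In that case, $D_e$ is a ring duel up to renaming actions.

**(ii) Reinforcing $z$.** Subsidize $z$ by $4B$ for each $i\ne d$. In (O), her action $z$ now pays $u_i(b)-\delta$ against $b_{-i}$ and $2B$ against every other profile. The profiles of kind (M) are copies of these, and in (N) it pays $7B$. So $z$ dominates all her old actions except $b_i$, and we delete them. All remaining profiles of kind (M) have $f=b$. Hence $b_d$ dominates Player $d$'s other old actions.

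What remains is, up to renaming actions, a ring duel $D_z$ with equilibria $b$ and $z$. They are ranked as in $\Gamma^+$, so $c(D_z)=b$.

**(iii) Reinforcing $b$.** Subsidize $b$ by $4\delta$ for Player $d$. In (N), $b_d$ now pays $\omega+\delta$, so it dominates $z$. We can then delete $z$ for Players $d-1,d-2,\dots$ in turn. What remains is exactly $\Gamma$, whose equilibria are ranked as in $\Gamma^+$.

**Conclusion.** First let $\Gamma$ be a coordination game. By Lemma 6 and (S1), $\sigma$ agrees with $c$ on all the duels $D_e$ and $D_z$. By (S2), steps (i) and (ii) then exclude every equilibrium of $\Gamma^+$ except $b$. So $\sigma(\Gamma^+)=b$, and step (iii) gives $\sigma(\Gamma)=b$.

In particular, we now know that $\sigma$ agrees with $c$ on *all* duels. So if $\sigma$ is defined on all tie-free games, the same argument applies to any tie-free $\Gamma$, whether or not the $D_e$ are ring duels. ∎

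This completes the proof of Proposition 4.

## Appendix B. Proofs of results in the main text

### B.1 Proof of the forward directions of Theorems 1 and 2

An isomorphism between two duels maps equilibria to equilibria and preserves Player 1's ranking of them. Since every action belongs to an equilibrium, the isomorphism is unique. Assumption 2 therefore gives $\Pi(\Gamma')=\phi(\Pi(\Gamma))$ for every isomorphism $\phi$ between duels $\Gamma$ and $\Gamma'$.

For Theorem 1, let $\sigma$ be the restriction of $\Pi$ to tie-free games. By Assumption 3, it selects equilibria. We have just shown (S1), and (S2) follows from Assumptions 5 and 1. Proposition 4 gives the result.

For Theorem 2, fix a player $i$. If $\Gamma$ is separated and $\Pi_i(\Gamma)$ is her action in some equilibrium, let $\sigma^i(\Gamma)$ be that equilibrium. This defines $\sigma^i$ on all coordination games, and (S1) again holds.

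For (S2), let $\sigma^i(\Gamma)=e$, and let a reinforcement of $e$ in $\Gamma$ reduce to $\Gamma'$. Assumptions 6 and 1 give $\Pi_i(\Gamma')=e_i$. Since $e\in E(\Gamma')\subseteq E(\Gamma)$, the game $\Gamma'$ is separated and $\sigma^i(\Gamma')=e$. Proposition 4, applied to $\sigma^i$, gives the convention $c^i$. ∎

### B.2 Proof of the converse directions and of Corollary 3

Fix a convention $c=(d,\theta)$. Choose a representative of each isomorphism class of games without dominated actions. If the representative has equilibria, choose one that lexicographically maximizes $\theta\cdot(u_d,u_1,\dots,u_n)$. Otherwise, choose any outcome. Transfer this choice to each game in the class along one chosen isomorphism. Assign to every other game the outcome of its fully reduced form. Call the resulting assignment $\Pi^c$.

Assumptions 1–3 hold by construction, and $\Pi^c(\Gamma)=c(\Gamma)$ for tie-free $\Gamma$. Assumption 4 holds because $\Pi^c$ chooses $h$ in every Stag Hunt if $\theta=+1$, and $l$ in every Stag Hunt if $\theta=-1$.

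A reinforcement of $c(\Gamma)$ keeps this equilibrium, adds no other, and preserves Player $d$'s ranking of those that remain. This gives Assumption 5. If $\Gamma$ is separated and $\Pi_i^c(\Gamma)=e_i$ for an equilibrium $e$, then $c(\Gamma)=e$. So Assumption 6 follows as well, which completes the proof of Theorem 1.

Given conventions $c^1,\dots,c^n$, define $\Pi$ by $\Pi_i=\Pi_i^{c^i}$. Assumptions 1, 2, 4 and 6 constrain each player's actions separately, so $\Pi$ satisfies them. This completes the proof of Theorem 2.

Finally, the two theorems show that the pairs listed in Corollary 3 are exactly the values that $(\Pi(\Gamma),\Pi(\Gamma'))$ takes over the satisfying assignments, with or without Assumption 4. ∎
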